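# Nearly Optimal Memory for Dynamic Probabilistic Maps over a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Keywords:** Probabilistic maps, Nonlinear filtering, Exclusion processes, Memory complexity.

## Abstract

We study the memory needed to maintain the probabilistic map of $n$ indistinguishable objects that move among $N$ cells while keeping a minimum distance. Hespanha and Kızılocak approximate this map with $N$ numbers, but their error need not vanish when objects can come close to one another.

We give a recursive algorithm that, over a horizon $T\ge1$, stores $NT\exp(O(\sqrt{\log(T/\varepsilon)}))$ numbers, whatever the number of objects and measurements. These numbers determine the whole joint distribution with Kullback–Leibler error at most $\varepsilon N$ and total variation error at most $\varepsilon n$, both averaged over the sensor readings. We assume a separable prior, local motion with bounded rates, and product-form likelihoods. No density or mixing condition is needed, although evaluating the map may take exponential time when the objects are dense.

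For small $\varepsilon$, horizons up to a small power of $1/\varepsilon$, and sufficiently large planar grids, we prove that this memory is optimal for the worst-case Kullback–Leibler error, up to the constant in the exponent. We also show that $N\operatorname{polylog}N$ bits cannot guarantee expected total variation error $1/3$, even over a unit horizon.

## 1 Introduction

A vehicle that must find or avoid moving objects usually knows their positions only through noisy sensors. Its knowledge is described by the *probabilistic map*, the joint distribution of the positions given the measurements. With $n$ objects and $N$ cells, a table of this distribution has up to $N^n$ entries, so a more compact representation is needed.

Hespanha and Kızılocak [1] proposed *separable* maps, which are determined by one *aggregate measurement function* on the cells. They showed that sensor fusion preserves separability exactly. Their main theorem [1, Theorem 3] says that a prediction step of length $dt$ preserves it up to an error $O(dt^2)$, except on a set $\mathcal A_{\rm bad}$ of configurations in which two objects almost touch. There the error is $O(dt)$. Three difficulties remain:

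1. Errors of order $dt$ per step do not vanish over a fixed interval, and subsequent steps can carry them out of $\mathcal A_{\rm bad}$.
2. When the objects have positive density, $\mathcal A_{\rm bad}$ can carry nearly all the probability.
3. Later measurements can amplify a small prediction error.

This paper overcomes all three over a finite horizon $T\ge 1$, for errors averaged over the readings. We use the model of [1] in the limit $dt\to0$, with bounded rates and local interactions. We attach aggregate measurement functions to short time slots and to small clusters of cells. With

$$NT\exp\big(C\sqrt{\log(T/\varepsilon)}\big)$$

numbers, the Kullback–Leibler error is at most $\varepsilon$ per cell and the total variation error is at most $\varepsilon$ per object (Theorem 1). No configurations are excluded. For fixed $T$ and $\varepsilon$, the memory is $O(N)$ for every $n$.

We then give planar examples in which Kullback–Leibler error $\varepsilon$ per cell requires $NT\exp(c_0\sqrt{\log(1/\varepsilon)})$ bits, whatever the representation (Theorem 2). Here $\varepsilon$ is small, $T\le\varepsilon^{-c_0}$, and $N\ge\log^2(1/\varepsilon)$. The two theorems also show that, for a fixed horizon and expected total variation error $1/3$, the worst-case memory is $N\exp(\Theta(\sqrt{\log N}))$, for measurement records of polynomial size. These are results about memory. Section 5 treats the time needed to evaluate the map.

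Aggregate measurement functions originate in [2], for static objects. The expected Kullback–Leibler error was used by Boyen and Koller [3], whose bounds depend on a mixing rate and on the error of each projection step; see [4] for continuous time. Rebeschini and van Handel [5] and Rimella and Whiteley [6] obtain bounds that are uniform in time and dimension. Those bounds concern local marginals and require weak dependence and bounded likelihood ratios. Ours concern the joint distribution and need neither condition, at the price of a dependence on $T$.

Several tools come from earlier work. The decomposition of a short time interval into finite clusters of Poisson clocks is due to Harris [7]. Time slicing and cluster expansions are used to compress quantum Gibbs states in [8]. Kuwahara, Alhambra and Anshu [9] obtain, by another method, a bond dimension $\exp(\tilde O(\sqrt{\log(N/\varepsilon)}))$ for one-dimensional Gibbs states, and optimal rank bounds for quantum dynamics appear in [10]. These works approximate operators and do not address conditioning on measurements. Our lower bound follows the pattern of the index problem in one-way communication [11], and uses standard information inequalities [12].

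## 2 Probabilistic maps

Let $\mathcal R$ be a set of $N$ cells with a metric $d$, and let $d_{\min}>0$. For $r\subset\mathcal R$, put $\delta(r)=1$ if distinct cells of $r$ are at distance at least $d_{\min}$, and $\delta(r)=0$ otherwise. The configuration at time $t$ is the set $\mathbf r(t)$ of the $n$ occupied cells. Labelling the objects, as in [1], only divides each probability by $n!$. We write $c$ for normalizing constants.

**Assumption 1.** The prior is separable: $p_0(r)=c\,\delta(r)\prod_{x\in r}f_0(x)$ for $|r|=n$.

The motion is specified by a set of *moves* $e=(x,x')$ between distinct cells. The *footprint* of $e$ is

$$V(e):=\{x\}\cup\{x'':d(x'',x')<d_{\min}\}.$$

Each move has an independent Poisson clock of rate $q_e(t)$. When it rings, an object jumps from $x$ to $x'$ if $\mathbf r\cap V(e)=\{x\}$. Otherwise nothing happens. This is the limit as $dt\to0$ of the transition function in [1, eq. (16)].

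**Assumption 2.** Time is scaled so that $q_e(t)\le1$. For some integer $D\ge2$, every footprint has at most $D$ cells, and every cell lies in the footprints of at most $D$ moves.

On a grid with nearest-neighbor moves, $D$ depends only on $d_{\min}$ and the dimension.

Let $\mathbf Y$ be the finite record of measurements $y_i$ taken at times $t_i\le t$. A measurement includes its time and the sensor positions. Simultaneous readings count as one measurement.

**Assumption 3.** Given the initial configuration and the clocks, the likelihood of a record $Y$ is

$$c(Y)\prod_i\ \prod_{x\in\mathbf r(t_i)}\ell(y_i,x),\qquad \ell\ge0. \tag{1}$$

By [1, Theorem 1], the sensors considered there have this property. It persists when the times and positions of the sensors are chosen from earlier readings.

The probabilistic map is $m(r\mid Y):=P(\mathbf r(t)=r\mid\mathbf Y=Y)$. We assess an approximation $\hat m$ by $E\,\mathrm{KL}(m\|\hat m)$ and $E\|m-\hat m\|$, where $\|m-\hat m\|:=\max_A|m(A)-\hat m(A)|$ and the expectation is over $\mathbf Y$. The prior and the rates are known and are not counted as memory.

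Separable maps cannot make these errors arbitrarily small. Take four cells in a row, $d_{\min}=1$, unit rates, no measurements, and $\mathbf r(0)=\{1,2\}$. Counting shortest sequences of jumps gives, as $t\to0$,

$$m(\{1,2\})\,m(\{3,4\})\sim t^4/12,\qquad m(\{1,3\})\,m(\{2,4\})\sim t^4/3 .$$

The two products are equal for every separable map, and hence for every limit of separable maps.

## 3 Aggregate measurement functions for clusters

Fix $T\ge1$, $t\le T$ and $0<h\le1$. Divide $[0,t]$ into the slots $I_j:=[(j-1)h,jh)\cap[0,t]$, for $1\le j\le J:=\lfloor t/h\rfloor+1$. Then $J\le2T/h$. Let $\mathbf r_0:=\mathbf r(0)$, and let $\mathbf r_j$ be the configuration at the end of $I_j$. For a set $A$ of moves, put $Q_j(A):=\sum_{e\in A}\int_{I_j}q_e$.

### 3.1 Clusters

Two moves are *linked* if their footprints intersect. A *cluster* $\gamma$ is a nonempty set of moves that is connected under this relation. Its *support* $V(\gamma)$ is the union of its footprints.

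A move is linked to at most $D^2$ moves, and a cluster of size $s$ can be traversed in $2(s-1)$ steps from any of its moves. Hence at most $D^{4s}$ clusters of size $s$ have a given cell in their support. Since $|V(\gamma)|\le Ds$,

$$\#\{(\gamma,\xi,\xi'):|\gamma|=s,\ \xi,\xi'\subset V(\gamma)\}\le N\Lambda^s,\qquad\Lambda:=D^44^D. \tag{2}$$

The moves whose clocks ring during $I_j$ split into connected components. We denote by $\mathbf\Gamma_j$ the family of those components whose support meets $\mathbf r_{j-1}$. The other components move no object.

### 3.2 An exact formula

Hold the record $Y$ fixed. The ordinary aggregate measurement function of slot $j$ is

$$f_j(x):=\prod_{t_i\in I_j}\ell(y_i,x).$$

For a cluster $\gamma$ and $\xi\subset V(\gamma)$, let $\boldsymbol\xi(\cdot)$ start from $\xi$ at the beginning of $I_j$ and evolve under the clocks of $\gamma$ alone. For $\xi'\subset V(\gamma)$ and $\alpha\subset\gamma$, let $\chi$ be the indicator that this process ends at $\xi'$ and that $\alpha$ is the set of clocks of $\gamma$ that ring in $I_j$. Define

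$$G_{j,\gamma}(\xi',\alpha;\xi):=e^{Q_j(\gamma)}\,E\Big[\chi\prod_{t_i\in I_j}\prod_{x\in\boldsymbol\xi(t_i)}\ell(y_i,x)\Big],\qquad F_{j,\gamma}(\xi',\xi):=G_{j,\gamma}(\xi',\gamma;\xi).$$

We call $F_{j,\gamma}$ the aggregate measurement function of the cluster.

Let $\Gamma$ be a family of clusters with disjoint supports, each of which meets $r$. Write $V(\Gamma)$ for the union of the supports, and $A(r,\Gamma)$ for the set of moves whose footprints meet $r\cup V(\Gamma)$. If $r'$ agrees with $r$ outside $V(\Gamma)$, put

$$w_j(r',\Gamma\mid r):=e^{-Q_j(A(r,\Gamma))}\prod_{x\in r\setminus V(\Gamma)}f_j(x)\prod_{\gamma\in\Gamma}F_{j,\gamma}\big(r'\cap V(\gamma),\,r\cap V(\gamma)\big). \tag{3}$$

In all other cases put $w_j:=0$.

**Lemma 1.** *Under Assumptions 1–3, the conditional probability, given $\mathbf Y=Y$, of the history $(r_0,\dots,r_J,\Gamma_1,\dots,\Gamma_J)$ is*

$$c\,p_0(r_0)\prod_{j=1}^Jw_j(r_j,\Gamma_j\mid r_{j-1}). \tag{4}$$

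*Proof.* By Bayes' rule, conditioning on $Y$ reweights the law of the initial configuration and the clocks by (1). The clocks in different slots are independent, so it suffices to compute the weight of one slot started from $r$.

We have $\mathbf\Gamma_j=\Gamma$ exactly when every clock in the clusters of $\Gamma$ rings and no other clock of $A(r,\Gamma)$ does. The second condition has probability $\exp(-Q_j(A(r,\Gamma))+\sum_{\gamma\in\Gamma}Q_j(\gamma))$. Given that condition, the objects outside $V(\Gamma)$ stay put and contribute the factors $f_j(x)$. Each support $V(\gamma)$ evolves independently under its own clocks and contributes $e^{-Q_j(\gamma)}F_{j,\gamma}$. The product of these contributions is (3). ∎

## 4 Recursive map building

Given $\varepsilon\in(0,1/2]$, let $k$ be the least positive integer satisfying the inequality below, and choose the slot length accordingly:

$$2^{k(k-1)}\ge16\Lambda^2T/\varepsilon,\qquad h:=\Lambda^{-2}4^{-k}. \tag{5}$$

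A cluster is *small* if it has at most $k$ moves, and *large* otherwise. For every slot, the algorithm stores $f_j$ and the arrays $G_{j,\gamma}$ of all small clusters. A slot begins with $f_j=1$ and $G_{j,\gamma}(\xi',\alpha;\xi)=\mathbb 1\{\xi'=\xi,\ \alpha=\emptyset\}$. Only the arrays of the current slot are updated.

### 4.1 Fusion operator

When a measurement $y$ arrives, the definitions give the updates

$$f_j(x)\leftarrow\ell(y,x)f_j(x),\qquad G_{j,\gamma}(\xi',\alpha;\xi)\leftarrow G_{j,\gamma}(\xi',\alpha;\xi)\prod_{x\in\xi'}\ell(y,x). \tag{6}$$

The measurement can then be discarded.

### 4.2 Prediction operator

Let $U_e$ be the zero-one matrix that applies the move $e$ to $\xi'$, if it is allowed, and adds $e$ to $\alpha$. The forward equation of the pair $(\xi',\alpha)$ has matrix $\sum_{e\in\gamma}q_e(U_e-\mathrm{Id})$. The factor $e^{Q_j(\gamma)}$ cancels the identity terms. Between measurements, therefore, $f_j$ is constant and

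$$\frac{d}{dt}G_{j,\gamma}=\sum_{e\in\gamma}q_e(t)\,U_e\,G_{j,\gamma}. \tag{7}$$

Both operators are exact. Each multiplies the stored arrays by nonnegative matrices of order at most $2^{(D+1)k}$.

### 4.3 Recovering the map

The stored arrays contain every measurement-dependent factor of (4) except those of the large clusters. Consider the random set

$$\mathbf W:=\big\{\big(j,\gamma,\mathbf r_{j-1}\cap V(\gamma),\mathbf r_j\cap V(\gamma)\big):\gamma\in\mathbf\Gamma_j,\ |\gamma|>k\big\}.$$

All histories with the same value $W$ of $\mathbf W$ have the same missing factors. These factors therefore cancel when we condition on $W$.

Accordingly, define $m_W(r)$ by deleting the factors $F_{j,\gamma}$ of the large clusters from (4), summing over the histories with value $W$ and $r_J=r$, and normalizing. If all these sums vanish, take $m_W:=p_0$. Then $m_W$ is determined by the stored arrays, and by Lemma 1

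$$m_W(r)=P(\mathbf r(t)=r\mid Y,\mathbf W=W)\quad\text{whenever }P(\mathbf W=W\mid Y)>0. \tag{8}$$

Our approximation averages these maps with the *a priori* law of $\mathbf W$, which does not depend on the measurements:

$$\hat m:=\sum_WP(\mathbf W=W)\,m_W. \tag{9}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, $T\ge1$ and $0<\varepsilon\le1/2$. The recursion (6)–(7) stores at most*

$$NT\exp\big(C\sqrt{\log(T/\varepsilon)}\big)$$

*numbers, where $C$ depends only on $D$. For every $t\le T$,*

$$E\,\mathrm{KL}(m\|\hat m)\le\varepsilon N,\qquad E\|m-\hat m\|\le\varepsilon n. \tag{10}$$

*Suppose further that there are at most $K\ge2$ measurement times, and that the nonzero entries of the update matrices lie in $[2^{-K},2^K]$. Then (10) still holds when each stored number is rounded to $O(\log(KT/\varepsilon))$ bits after every update.*

To obtain a total variation error $\eta\le 1/2$ for the whole map, take $\varepsilon=\eta/n$. The memory is then $O(N)$ for fixed $n,T,\eta$. It is $N^{1+o(1)}$ for every $n$ when $T$ is fixed and $1/\eta$ is polynomial in $N$. The same error bound applies to all occupancy probabilities at once.

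If there are few measurements, it may be cheaper to store them. The count of numbers in Theorem 1, like that for static objects in [1], does not depend on how many measurements there are or how informative they are.

*Proof of Theorem 1.* By (2), a slot uses at most $N\sum_{s=0}^k(2\Lambda)^s\le2N(2\Lambda)^k$ numbers. Since $J\le2T\Lambda^24^k$, the total is at most $4\Lambda^2NT(8\Lambda)^k$. By (5), $k=O(\sqrt{\log(T/\varepsilon)})$, which gives the memory bound. We also obtain from (5)

$$\Lambda\sqrt h=2^{-k},\qquad J\,2^{-k(k+1)}\le\varepsilon/8. \tag{11}$$

*Kullback–Leibler error.* A given quadruple with $|\gamma|=s$ belongs to $\mathbf W$ with probability at most $h^s$, because $s$ given clocks must ring in one slot. An event of probability $p$ has entropy at most $2\sqrt p$. Subadditivity of entropy, (2) and (11) give

$$H(\mathbf W)\le2JN\sum_{s>k}(\Lambda\sqrt h)^s\le4JN2^{-k(k+1)}\le\varepsilon N/2 .$$

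Keeping in (9) only the term of the true value of $\mathbf W$, and using (8), we find

$$E\,\mathrm{KL}(m\|\hat m)=E\log\frac{m(\mathbf r(t)\mid\mathbf Y)}{\hat m(\mathbf r(t))}\le H(\mathbf W)-I(\mathbf r(t);\mathbf W\mid\mathbf Y)\le\varepsilon N/2 .$$

*Total variation error.* The configuration $\mathbf r_{j-1}$ is independent of the clocks in slot $j$, and meets the supports of at most $nD^{4s}$ clusters of size $s$. Hence

$$P(\mathbf W\ne\emptyset)\le Jn\sum_{s>k}(D^4h)^s\le2Jn2^{-k(k+1)}\le\varepsilon n/4 .$$

By (8), $\|m-m_\emptyset\|\le P(\mathbf W\neq\emptyset\mid Y)$, so

$$E\|m-m_\emptyset\|\le\varepsilon n/4. \tag{12}$$

By (9), $\|\hat m-m_\emptyset\|\le\varepsilon n/4$ as well. Thus $E\|m-\hat m\|\le\varepsilon n/2$.

*Rounding.* An array undergoes at most $2K+2$ updates. The update matrices are nonnegative, so they do not enlarge the largest relative error. Mantissas of $O(\log(KJ/\varepsilon))$ bits therefore keep each number within a factor $e^{\pm\varepsilon/(4J)}$ of its exact value. Nonzero entries have logarithms of size $O(K(K+k))$, so the exponents need $O(\log(Kk))$ bits.

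Each factor $f_j$ or $F_{j,\gamma}$ in (3) accounts for at least one object. A term of (4) thus contains at most $nJ$ stored numbers. After normalization, every $m_W$, and hence $\hat m$, changes pointwise by a factor within $e^{\pm\varepsilon n/2}$. This adds at most $\varepsilon n/2\le\varepsilon N/2$ to either error. ∎

## 5 Evaluating the map

The sums that define $\hat m$ have exponentially many terms. By (12), the simpler map $m_\emptyset$ suffices for total variation, and it factors over groups of nearby objects.

Let $\mathcal R\subset\mathbb Z^2$ have the $\ell_1$ metric, nearest-neighbor moves and a fixed $d_{\min}\ge1$. For a set $r$ of any size, define

$$Z(r):=\sum\delta(r_0)\prod_{x\in r_0}f_0(x)\prod_{j=1}^Jw_j(r_j,\Gamma_j\mid r_{j-1}),$$

where the sum is over the histories with $r_J=r$ and only small clusters. On sets of size $n$, $m_\emptyset$ is proportional to $Z$, unless $Z$ vanishes on all of them. Put $\rho:=2(kJ+1)d_{\min}$. Join two cells of $r$ if their distance is at most $2\rho+d_{\min}$, and call the resulting components the *groups* of $r$.

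**Lemma 2.** *$Z(r)$ is the product of the values of $Z$ on the groups of $r$. If $|r|=n$ and no group has more than $s$ objects, then $Z(r)$ can be computed from the stored arrays and the integrated rates in $n\,\big(Te^{\sqrt{\log(T/\varepsilon)}}\big)^{O(s)}$ operations.*

*Proof.* A footprint has diameter at most $2d_{\min}$, so the support of a small cluster has diameter at most $2kd_{\min}$. In a nonzero term, the support of each $\gamma\in\Gamma_j$ meets $r_j$, because objects are conserved. Going backwards through the slots, we see that each object, support and footprint occurring in the term lies within distance $\rho$ of a single cell of $r$.

The $\rho$-neighborhoods of different groups are more than $d_{\min}$ apart. Histories for $r$ therefore correspond bijectively to tuples of histories for its groups, and both $\delta(r_0)$ and (3) factor accordingly.

The neighborhood of a group has $O(s\rho^2)$ cells, and hence $\rho^{O(s)}$ subsets of at most $s$ cells. Each subset admits at most $(2D^{4k})^s$ families $\Gamma$. Summing one slot at a time gives the stated cost. ∎

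For $s=1$ we get $Z(r)=\prod_{x\in r}Z(\{x\})$. The separable form of [1] thus reappears on well-separated configurations.

*Remark.* Under Assumptions 1–3 alone, evaluating any accurate map is NP-hard, even without measurements. Given a 3-CNF formula with $v$ clauses, give each clause three literal cells, a spare cell and an exit cell, mutually at distance 1. Add two flag cells $x_0,x_1$ at distance 1. Put complementary literals at distance 1, and put $x_1$ at distance 1 from every spare cell. All other distances, and $d_{\min}$, equal 2.

Take $n=v+1$. Let $f_0$ be $0$ on exits, $100\cdot4^v$ on $x_1$, and $1$ elsewhere. The only moves lead to the exit of the same clause, at rate 1. At time $\log(100v)$, with probability at least $0.98$, the configuration consists of the exits and one flag: $x_1$ if the formula is satisfiable, and $x_0$ otherwise. Comparing two values of any map with total variation error at most $1/3$ therefore decides satisfiability.

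## 6 A lower bound on memory

In this section $\mathcal R$ is a square grid with the $\ell_1$ metric, nearest-neighbor moves and $d_{\min}=3$. The sensor reports whether a chosen cell is occupied, and errs independently with probability $1/4$. It satisfies Assumption 3.

A *schedule* lists the times and cells of the readings. An *$S$-bit summary* is a possibly randomized function $\mathbf M$ of the record with at most $2^S$ values, together with a map $\hat m$ for each value. The summary need not be recursive or efficient. As in [1], the times and sensor positions are part of the record.

**Theorem 2.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $1\le T\le\varepsilon^{-c_0}$ and $N\ge\log^2(1/\varepsilon)$. Then there are a number $n$, a separable prior, time-independent rates in $(0,1]$, a time $t\le T$, and a finite family of schedules with at most $\varepsilon^{-5}$ measurement times each, such that:*

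1. *Every summary with $E\,\mathrm{KL}(m\|\hat m)\le\varepsilon N$ for all schedules in the family satisfies*
$$S\ge NT\exp\big(c_0\sqrt{\log(1/\varepsilon)}\big). \tag{13}$$
2. *If $\varepsilon=1/N$, then (13) also holds for every summary with $E\|m-\hat m\|\le1/3$ for all schedules in the family.*

*When $T=1$, all the rates equal one.*

The idea is to let the schedule decide which of many routes an object could take without being seen. Each route is passable for exactly one arrangement of some other, hidden objects. The map must then record which routes were left unobserved.

### 6.1 Construction

Let $\nu_1\ge0$ be the largest integer with $2^{\nu_1}(\nu_1+1)\le T$. Put $\nu_2:=\lfloor c_1\sqrt{\log(1/\varepsilon)}\rfloor$ and $\nu:=\nu_1+\nu_2$. The constants $c_1$, $c_0$ and $\varepsilon_0$ are chosen sufficiently small, in this order. Set

$$\theta:=\tfrac1{200},\quad g:=88(6\nu+7),\quad\sigma:=\frac{\theta}{2g},\quad t:=2^{\nu_1}(\nu_1+2\sigma),\quad\lambda:=\frac{2\sigma}{t}.$$

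Then $t\le T$ and $\lambda\le1$. If $T=1$, then $\nu_1=0$ and $\lambda=1$.

**Blocks.** The side of the grid exceeds $6\nu+7$, so it contains $B\ge2N/g$ disjoint translates of $[-3,6\nu+3]\times[-5,5]$. We call them blocks. At most $g$ moves have an endpoint in a given block. In local coordinates, each block contains:

- a *source* $(-1,0)$ and a *sink* $(6\nu+1,0)$;
- $\nu$ *registers*, the $i$th consisting of the two cells $(6i-3,\pm1)$;
- a ladder-shaped *track*, formed by the rows $[0,6\nu]\times\{\pm3\}$ and the rungs $\{0,6,\dots,6\nu\}\times[-3,3]$.

Source, sink and register cells are *parking cells*. Track and parking cells are at distance at least 3 from every cell outside the block. A track cell is *left* if its first coordinate is at most $6\nu_1$, and *right* otherwise.

**Prior and rates.** Let $f_0$ be the indicator of the source and register cells, and let $n:=B(\nu+1)$. A register cannot hold two objects. Thus each source initially holds one object, called the *token*, and each register holds exactly one. The registers of a block are in *state* $a\in\{\pm1\}^\nu$ if the cells $(6i-3,a_i)$ are occupied. The initial states are independent and uniform. In state $a$, the only track cells that the register objects obstruct are the cells $(6i-3,3a_i)$.

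The *guard moves* of a block are those that enter it from outside or leave one of its parking cells. They have rate $\lambda$, and all other moves have rate 1. The expected number of guard rings of a block in $[0,t]$ is at most $g\lambda t=\theta$.

**Schedules.** Divide $[0,t]$ into $2^{\nu_1}$ *rounds*, indexed by $u\in\{\pm1\}^{\nu_1}$. Round $u$ consists of a *long window* of length $\nu_1+\sigma$, followed by $2^{\nu_2}$ *short windows* of length $\sigma2^{-\nu_2}$. The short windows are indexed by the vectors $a\in\{\pm1\}^\nu$ that begin with $u$. Cut each window into $\lceil\varepsilon^{-3}\rceil$ equal parts, and call all the endpoints *scans*. There are at most $\varepsilon^{-5}$ scans.

A schedule is specified by bits $z_{b,a}$, one for each block $b$ and each $a\in\{\pm1\}^\nu$. At each scan, all non-parking cells of block $b$ are read, with two exceptions:

1. In the interior of round $u$, the only left track cells read are $(6i-3,3u_i)$, $i\le\nu_1$.
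2. In the interior of short window $a$, if $z_{b,a}=1$, the only right track cells read are $(6i-3,3a_i)$, $i>\nu_1$.

Each reading is repeated $O(\log(1/\varepsilon))$ times at the same instant, so that the majority is wrong with probability at most $\varepsilon^{16}$.

The number of bits is $L:=B2^\nu$. Since $2^{\nu_1}>T/(2\nu_1+4)$ and $\nu=O(\log(1/\varepsilon))$,

$$L\ge\frac{NT\,2^{\nu_2}}{g(\nu_1+2)}\ge32\,NT\exp\big(c_0\sqrt{\log(1/\varepsilon)}\big). \tag{14}$$

These schedules satisfy the rounding hypothesis of Theorem 1 with $K=\varepsilon^{-O(1)}$. Indeed, the rates, scan times and slot endpoints are rationals with denominators $\varepsilon^{-O(1)}$, the likelihood ratios of a cell at one scan are $\varepsilon^{\pm O(1)}$, and the update matrices have order $\varepsilon^{-O(1)}$. The logarithms of their nonzero entries therefore have size $\varepsilon^{-O(1)}$. Hence Theorems 1 and 2 match in bits, up to the constant in the exponent.

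### 6.2 The map for these schedules

Let $\mathbf Y^\circ$ be the record that an error-free sensor would produce. It determines $z$. A block is *quiet* if all its readings in $\mathbf Y^\circ$ are negative. Let $\mathcal E_{b,a}$ be the set of configurations in which the sink of $b$ is occupied and its registers are in state $a$. For fixed $b$ these sets are disjoint. Put $p:=\varepsilon^{1/4}$.

**Lemma 3.** *For each $z$ there is a random set $\mathcal G$ of quiet blocks such that:*

1. *Each block belongs to $\mathcal G$ with probability at least $1-\theta$.*
2. *Given $(\mathbf Y^\circ,\mathcal G)$, the restrictions of $\mathbf r(t)$ to the blocks of $\mathcal G$ are independent. If $b\in\mathcal G$ and $z_{b,a}=1$, the conditional probability of $\mathbf r(t)\in\mathcal E_{b,a}$ is at least $p$.*
3. *For each $b$, the probability that $b$ is quiet and $\mathbf r(t)\in\mathcal E_{b,a}$ for some $a$ with $z_{b,a}=0$ is at most $\varepsilon^2$.*

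*Proof.* The *data* of a block are its initial register state and the clocks of the moves that end in it. Different blocks have independent data.

For each $a$, consider the following walk. It steps from the source to $(0,0)$. For $i=1,\dots,\nu$, it goes from $(6i-6,0)$ to $(6i,0)$ in 12 steps along the track, through $(6i-3,-3a_i)$. It then steps to the sink. Put $l_1:=12\nu_1+1$ and $l_2:=12\nu_2+1$. Let $\Omega_{b,a}$ be the event that:

- the registers of $b$ start in state $a$;
- the clocks of the steps of the walk ring in order, the first $l_1$ in the long window of the round containing short window $a$, and the last $l_2$ in short window $a$;
- there is no other ring of a guard clock of $b$, or of a move out of the walk's current cell.

This event depends only on the data of $b$. On it, no object enters $b$ and nothing obstructs the walk. The token therefore follows the walk, and $\mathbf r(t)\in\mathcal E_{b,a}$. If $z_{b,a}=1$, the block is also quiet.

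The walk spends at most one round on the track, where its total exit rate is 4. Integrating over the jump times gives

$$P(\Omega_{b,a})\ge2^{-\nu}\lambda\,e^{-\theta-4(\nu_1+2\sigma)}\,\frac{(\nu_1+\sigma)^{l_1}}{l_1!}\,\frac{(\sigma2^{-\nu_2})^{l_2}}{l_2!}.$$

The first fraction equals $\sigma$ if $\nu_1=0$, and is at least $13^{-13\nu_1}$ otherwise. Also $\log(1/\sigma)=O(\log(\nu+1))$ and $\log(1/\lambda)=O(\nu)$. Thus $P(\Omega_{b,a})\ge\exp(-C_1(\nu_1+\nu_2^2))$ for an absolute constant $C_1$. This is at least $p$ when $c_0$ and $c_1$ are small.

Put $b\in\mathcal G$ if either no guard clock of $b$ rings, or $\Omega_{b,a}$ occurs for some $a$ with $z_{b,a}=1$. These blocks are quiet, and statement 1 holds.

For statement 2, fix a value of $\mathcal G$. The event that $\mathcal G$ takes this value is an intersection of one event for the data of each block. On it, no object enters or leaves a block of $\mathcal G$, and the objects of such a block obstruct no move that ends outside it. All readings in these blocks are negative. Hence $\mathbf Y^\circ$ is, on this event, a function of the remaining initial positions and clocks. Given $(\mathbf Y^\circ,\mathcal G)$, the data of the blocks $b\in\mathcal G$ are therefore independent, each conditioned only on $b\in\mathcal G$. They determine the final configurations of these blocks, and the conditioning can only increase the probability of $\Omega_{b,a}$ when $z_{b,a}=1$.

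For statement 3, consider the clocks of the moves with an endpoint in $b$. Consecutive scans are at most $t\varepsilon^3$ apart. The probability of two rings between some pair of consecutive scans is thus at most $g^2t^2\varepsilon^3\le\varepsilon^2$. Suppose that this does not happen, that $b$ is quiet, and that $\mathbf r(t)\in\mathcal E_{b,a}$.

An object that enters a cell of $b$ is still there at the next scan, so the cell is not read at that scan. The boundary cells of $b$ and the neighbors of its register cells are always read. Consequently no object enters $b$, the register objects never move, and the token travels from source to sink along the track.

Take a run of consecutive scans at which the token is on the track, preceded by a scan at the source and followed by one at the sink. The whole track is read at the ends of every round, so the run lies inside one round. After its last visit to a left cell, the run uses only right cells. That part must lie inside one short window $a'$ of the same round, with $z_{b,a'}=1$.

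The token crosses every column $6i-3$ during the run, and crosses those with $i>\nu_1$ during the last part. At these crossings the only unread track cell of the column is $(6i-3,-3a'_i)$. It is at distance 2 from $(6i-3,-a'_i)$, so register $i$ is in state $a'_i$. Hence $a=a'$ and $z_{b,a}=1$. ∎

### 6.3 Proof of Theorem 2

Choose the bits $z$ independently and uniformly. The assumed error bounds remain valid on average. Write $\mathbf r:=\mathbf r(t)$ and $m^\circ:=P(\mathbf r\in\cdot\mid\mathbf Y^\circ)$. Given $\mathbf Y^\circ$, the pair $(\mathbf Y,\mathbf M)$ is independent of the initial configuration and the clocks. Majority voting gives

$$E\,\mathrm{KL}(m^\circ\|m)=I(\mathbf r;\mathbf Y^\circ\mid\mathbf Y)\le H(\mathbf Y^\circ\mid\mathbf Y)\le N\varepsilon^{-5}\cdot2\varepsilon^8\le\varepsilon^2N. \tag{15}$$

By (14), it suffices to prove $S\ge L/32$ in both cases. Note also that $L\ge N$.

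**Case 1: Kullback–Leibler error.** Since $E[-\log\hat m(\mathbf r)]\ge H(\mathbf r\mid\mathbf M)$, we get from (15)

$$I(\mathbf r;\mathbf Y^\circ\mid\mathbf M)\le E\,\mathrm{KL}(m^\circ\|\hat m)=E\,\mathrm{KL}(m^\circ\|m)+E\,\mathrm{KL}(m\|\hat m)\le2\varepsilon L .$$

Number the pairs $(b,a)$ by $i=1,\dots,L$. Define $X_i:=1$ if $m^\circ(\mathcal E_i)\ge p/2$, $X_i:=0$ if $m^\circ(\mathcal E_i)\le p/6$, and $X_i:=*$ otherwise.

If $z_i=1$, Lemma 3 gives $m^\circ(\mathcal E_i)\ge p\,P(b\in\mathcal G\mid\mathbf Y^\circ)$. By Markov's inequality, $X_i\ne1$ then has probability at most $2\theta$. If $z_i=0$, statements 1 and 3 and Markov's inequality show that $X_i\ne0$ has probability at most $\theta+6\varepsilon^2/p\le2\theta$. Hence

$$P(X_i\ne z_i)\le0.01. \tag{16}$$

Put $\pi_i:=P(\mathbf r\in\mathcal E_i\mid\mathbf M,X_1,\dots,X_i)$, and let $\bar\pi_i$ be the same probability without conditioning on $X_i$. The chain rule and Pinsker's inequality give

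$$2\sum_iE(\pi_i-\bar\pi_i)^2\le\sum_iI(\mathbf r;X_i\mid\mathbf M,X_1,\dots,X_{i-1})\le2\varepsilon L .$$

Since $\pi_i$ is a conditional average of $m^\circ(\mathcal E_i)$, it is at least $p/2$ when $X_i=1$ and at most $p/6$ when $X_i=0$. The guess $\mathbb 1\{\bar\pi_i>p/3\}$ therefore differs from $X_i$ only if $X_i=*$ or $|\pi_i-\bar\pi_i|\ge p/6$. Averaged over $i$, its error probability is at most $0.01+36\varepsilon/p^2\le0.02$.

Now measure entropy in bits. The chain rule, Fano's inequality and concavity give $H(X\mid\mathbf M)\le0.17L$. Likewise (16) gives $H(z\mid X)\le0.09L$. Thus

$$L=H(z)\le H(\mathbf M)+H(X\mid\mathbf M)+H(z\mid X)\le S+0.26L,$$

and $S\ge L/2$.

**Case 2: total variation error.** Here $\varepsilon=1/N$, and $o(1)$ refers to $N\to\infty$. Suppose $S<L/32$. By (15) and Pinsker's inequality, $E\|m^\circ-\hat m\|\le1/3+o(1)$.

Given $\mathbf M$, draw $\mathbf Y'$ from the conditional law of $\mathbf Y^\circ$, independently of everything else. Let $z'$ be its bits and $m'$ its map. The pairs $(\mathbf M,\mathbf Y')$ and $(\mathbf M,\mathbf Y^\circ)$ have the same law, so $E\|m^\circ-m'\|\le2/3+o(1)$.

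Let $\mathcal E'$ be the union of the sets $\mathcal E_{b,a}$ for which $b$ is quiet in $\mathbf Y'$ and $z'_{b,a}=0$. By statement 3 of Lemma 3, $E\,m'(\mathcal E')\le B\varepsilon^2=o(1)$. Hence

$$P(\mathbf r\in\mathcal E')=E\,m^\circ(\mathcal E')\le2/3+o(1). \tag{17}$$

The values of $\mathbf M$ of probability less than $\theta2^{-S}$ have total probability at most $\theta$. Summing over the other values $\mu$, for any bit vectors $\zeta,\zeta'$,

$$\sum_\mu P(z=\zeta,z'=\zeta',\mathbf M=\mu)=4^{-L}\sum_\mu\frac{P(\mu\mid\zeta)P(\mu\mid\zeta')}{P(\mu)}\le4^{-L}\,\frac{2^S}{\theta}.$$

Apply Hoeffding's inequality to two independent uniform vectors. It follows that the probability of having fewer than $L/8$ pairs $(b,a)$ with $z_{b,a}=1$ and $z'_{b,a}=0$ is at most $\theta+2^Se^{-L/32}/\theta=\theta+o(1)$.

By statement 1 of Lemma 3, the expected fraction of blocks that are outside $\mathcal G$ or not quiet in $\mathbf Y'$ is at most $2\theta$. This fraction exceeds $1/16$ with probability at most $32\theta$. So, with probability at least $1-33\theta-o(1)$, there are at least $L/16$ pairs with $b\in\mathcal G$, $z_{b,a}=1$ and $\mathcal E_{b,a}\subset\mathcal E'$.

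Statement 2 of Lemma 3 remains valid after further conditioning on $(\mathbf M,\mathbf Y')$, since this pair is independent of the block data given $\mathbf Y^\circ$. The conditional probability that $\mathbf r$ avoids all these sets is therefore at most $e^{-pL/16}=o(1)$. Hence $P(\mathbf r\in\mathcal E')\ge0.835-o(1)$, which contradicts (17) when $\varepsilon_0$ is small. ∎

## 7 Conclusions

Aggregate measurement functions on short slots and small clusters yield probabilistic maps with arbitrarily small expected error, for local motion with bounded rates and product-form likelihoods. Over a fixed horizon, a fixed error per cell costs $O(N)$ numbers, however many objects and measurements there are. For small $\varepsilon$, $T\le\varepsilon^{-c_0}$ and sufficiently large grids, the dependence on $N$, $T$ and $\varepsilon$ is optimal in the worst case, up to the constant in the exponent.

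Our lower bound uses objects that obstruct neighboring cells. We do not know whether it holds when objects are only forbidden to share a cell. The optimal memory for longer horizons, and the time needed to evaluate planar maps at positive density, are also not settled here.
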